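# Switching and Feedback Parameters in the Double Inertial Relaxed Projection Algorithm for Quasimonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the double inertial relaxed Tseng algorithm of Wei, Liu and Wang for a quasimonotone variational inequality that is posed in a real Hilbert space and has a dual solution. First, the two inertial parameters and the relaxation parameter are allowed to vary independently and arbitrarily between fixed bounds. We assume that the relaxation stays away from zero, and that either it is constant or the two inertial bounds are ordered. One explicit inequality between the upper bounds is then necessary and sufficient for a guarantee of weak convergence. The guarantee covers operators that are uniformly continuous on bounded sets and whose non-dual asymptotic zeros contain no bounded, locally injective Lipschitz curve of infinite length. Weak continuity is not needed. Second, within a family of feedback rules for the parameters, we characterize those for which the projected points converge weakly to a solution for every continuous quasimonotone operator with a dual solution.

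**Keywords:** variational inequality problem; quasimonotone mapping; double inertia; Tseng's method; switching parameters

## 0 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be continuous. The variational inequality problem and its dual have the solution sets
$$S=\{u\in C:\langle Au,z-u\rangle\ge0\ \ \forall z\in C\},\qquad S_D=\{u\in C:\langle Az,z-u\rangle\ge0\ \ \forall z\in C\}.$$
The set $S_D$ is closed, convex and contained in $S$. For quasimonotone $A$ the inclusion can be strict.

Korpelevich's extragradient method [2] uses two projections per iteration. Tseng's method [3] uses one:
$$s_k=P_C(v_k-\lambda Av_k),\qquad v_{k+1}=s_k+\lambda(Av_k-As_k).$$
Liu and Yang [4] proved its weak convergence for quasimonotone, Lipschitz, sequentially weakly continuous operators, provided that $S_D\ne\varnothing$ and
$$Z_0=\{u\in C:Au=0\}\setminus S_D$$
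is finite. Wang, Liu and Yang [5] replaced finiteness by a uniform separation condition. In finite dimension, Ye and He [6] need only continuity and $S_D\ne\varnothing$, but they project onto a growing intersection of half-spaces.

The analysis of inertial methods goes back to Alvarez and Attouch [7], whose a priori condition requires nondecreasing inertia. Yao, Iyiola and Shehu [8] used two extrapolations. Wei, Liu and Wang [1] combined these with Tseng's step and a line search:
$$v_{k+1}=(1-\xi_k)\big(v_k+\sigma_k(v_k-v_{k-1})\big)+\xi_k\omega_k,$$
where $\omega_k$ is the Tseng step from $v_k+\theta_k(v_k-v_{k-1})$. Their main theorem gives weak convergence when $A$ is quasimonotone, uniformly continuous and sequentially weakly continuous, $S_D\neq\varnothing$, $Z_0$ is finite, and, for some $\beta>2$,
$$0\le\sigma_k\equiv\sigma<\min\{1-\sqrt{2/\beta},\,\theta_1\},\qquad \theta_k\le\theta_{k+1}\le1,\qquad 0<\xi_k\le\xi_{k+1}<\tfrac1{1+\beta}.\tag{1}$$
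Conditions of this form are still used in recent work [9].

We assume only $0\le\sigma_k\le\sigma$, $0\le\theta_k\le\theta$ and $0<\underline\xi\le\xi_k\le\xi\le1$. The relevant condition on the bounds is
$$a:=(1-\xi)\sigma+\xi\theta<1,\qquad (1+\mu)\,\xi\,\big[1+a-2\theta(1-a)\big]\le2(1-a)^2,\tag{2}$$
where $\mu$ is the line search constant. For quasimonotone $A$ with $S_D\neq\varnothing$ we prove three results.

* **Theorem 1.** Suppose that (2) holds, and that $\sigma\le\theta$ or $\xi_k\equiv\xi$. Then weak convergence holds for all sequences within the bounds, including restarted, random and history-dependent ones. The operator must be uniformly continuous on bounded sets. Weak continuity is dropped, and finiteness of $Z_0$ is replaced by the absence of certain curves of infinite length. This theorem contains the main theorem of [1].
* **Theorem 2.** If (2) fails, some parameters within the bounds give a nonconvergent run on a planar Lipschitz problem with a unique solution.
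* **Theorem 3.** Let $\sigma_k=0$ and $\theta_{k+1}=1/\xi_k-2$, where $\xi_k\in(0,1/2]$ is a function of the current residual. The projected points converge weakly to a solution for every merely continuous $A$, with no condition on its zeros, exactly when this function is comparable to the residual near zero.

The closest earlier parameter conditions are the following. For $\sigma=\theta$, the strict form of (2) is the bound of Boţ, Sedlmayer and Vuong [10], who use nondecreasing inertia. For constant parameters with $\theta\le1$, the strict form follows after rescaling from the inequality of Cortild and Peypouquet [11] for quasi-nonexpansive maps. They require $(1-\xi_k)\sigma_k+\xi_k\theta_k$ to be nondecreasing, and they test tightness numerically on rotations. The formula (2) is therefore not new. To our knowledge, what is new is its validity under independent switching of three parameters, with equality allowed, and its necessity for this algorithm.

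Several ideas are borrowed. The weights $t_k$ in Lemma 8 are those of Attouch and Cabot [12]. Lemma 6 adapts the classical use of a ball of Fejér points; see [13] and, for quasiconvex minimization, [14]. The recursion in Theorem 3 resembles the moving anchors of [15].

## 1 Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection onto $C$.

**Definition 1** The mapping $A$ is *quasimonotone* if, for all $u,z\in H$,
$$\langle Az,u-z\rangle>0\ \Longrightarrow\ \langle Au,u-z\rangle\ge0.$$

A monotone mapping multiplied by a nonnegative function is quasimonotone.

**Definition 2** The set of *non-dual asymptotic zeros* is
$$Z=\{u\in C\setminus S_D:\ \text{there are }u_n\in C\text{ with }u_n\rightharpoonup u\text{ and }\|Au_n\|\to0\}.$$
A *track* is a bounded, Lipschitz, locally injective curve $\chi:[0,\infty)\to H$ of infinite length such that $\|\chi(\cdot)-\varpi\|$ is nondecreasing for every $\varpi\in S_D$.

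**Lemma 1** [13] The map $P_C$ is nonexpansive, and $\langle u-P_Cu,z-P_Cu\rangle\le0$ for $u\in H$ and $z\in C$.

**Lemma 2** [16] For $h\in H$, the quotient $\|h-P_C(h-\lambda Ah)\|/\lambda$ is nonincreasing in $\lambda>0$.

**Lemma 3** (Opial's lemma [13]) Let $D\subseteq H$ be nonempty. Suppose that $\|u_k-\varpi\|$ converges for each $\varpi\in D$ and that all weak cluster points of $\{u_k\}$ lie in $D$. Then $\{u_k\}$ converges weakly to a point of $D$.

We also use two standard facts. A mapping on $H$ that is uniformly continuous on bounded sets is bounded on bounded sets. A Lipschitz curve in $H$ is differentiable almost everywhere and is the integral of its derivative.

## 2 Algorithm and Convergence Analysis

**Assumptions:**

**(A)** $A$ is continuous and quasimonotone on $H$, and $S_D\ne\varnothing$.

**(B)** $A$ is uniformly continuous on bounded sets.

**(C)** $Z$ contains no track.

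**(D)** Every triple $(\sigma_k,\theta_k,\xi_k)$ lies in $\mathcal B=[0,\sigma]\times[0,\theta]\times[\underline\xi,\xi]$, where $0<\underline\xi\le\xi\le1$. Condition (2) holds, and either $\sigma\le\theta$ or $\underline\xi=\xi$.

**Algorithm 1** (Wei, Liu and Wang [1])

*Initialization:* Choose $\gamma>0$, $l,\mu\in(0,1)$ and $v_0,v_1\in H$.

*Step 1:* Set $d_k=v_k-v_{k-1}$, $\ p_k=v_k+\sigma_kd_k$ and $h_k=v_k+\theta_kd_k$.

*Step 2:* Let $\lambda_k$ be the largest $\lambda\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $s=P_C(h_k-\lambda Ah_k)$ satisfies
$$\lambda\|Ah_k-As\|\le\mu\|h_k-s\|.\tag{3}$$
Set $s_k=P_C(h_k-\lambda_kAh_k)$ and $\omega_k=s_k+\lambda_k(Ah_k-As_k)$.

*Step 3:* Set $v_{k+1}=(1-\xi_k)p_k+\xi_k\omega_k$.

Starting the search at $\gamma l$, as in [1], only renames $\gamma$. Throughout, put
$$e_k=\|h_k-s_k\|,\qquad R_k=h_k-\omega_k,\qquad a_k=(1-\xi_k)\sigma_k+\xi_k\theta_k.$$
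Step 3 then reads
$$d_{k+1}=a_kd_k-\xi_kR_k.\tag{4}$$

**Remark 1** The hypotheses of [1] imply (A)–(D). Weak continuity gives $Z=Z_0$, and a finite set contains no track. Under (1), take $\theta=1$ and $\xi=1/(1+\beta)$. Then $1-a=(1-\xi)(1-\sigma)$, so $(1-a)^2>2\xi(1-\xi)$ and $1-a>2\xi$. Hence
$$(1+\mu)\xi\,[2-3(1-a)]\le4\xi(1-\xi)<2(1-a)^2,$$
which gives (2).

Assumption (C) also holds when $Z$ is totally disconnected in the norm topology. It holds as well when $Z$ lies in a line or in a finite tree with rectifiable edges, because locally injective curves in such sets are injective.

**Lemma 4** Let $A$ be continuous. Then the line search terminates, $(1-\mu)e_k\le\|R_k\|\le(1+\mu)e_k$, and for every $z\in C$,
$$\|\omega_k-z\|^2\le\|h_k-z\|^2-(1-\mu^2)e_k^2-2\lambda_k\langle As_k,s_k-z\rangle,\tag{5}$$
$$\langle R_k,h_k-z\rangle\ge\frac{\|R_k\|^2}{1+\mu}+\lambda_k\langle As_k,s_k-z\rangle.\tag{6}$$

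**Proof** Put $s(\lambda)=P_C(h_k-\lambda Ah_k)$, so that $s(\lambda)\to P_Ch_k$ as $\lambda\downarrow0$. If $h_k\notin C$, the left side of (3) tends to $0$ and the right side has a positive limit. If $s(\gamma)=h_k$, then $\gamma$ is accepted. In the remaining case $\|Ah_k-As(\lambda)\|\to0$, while $\|h_k-s(\lambda)\|/\lambda$ stays away from $0$ by Lemma 2. So the search terminates.

By (3), $\|\omega_k-s_k\|\le\mu e_k$. This gives the bounds on $\|R_k\|$, and also
$$2\langle R_k,h_k-s_k\rangle=\|R_k\|^2+e_k^2-\|\omega_k-s_k\|^2\ge\|R_k\|^2+(1-\mu^2)e_k^2.$$
Since $R_k=(h_k-\lambda_kAh_k-s_k)+\lambda_kAs_k$, Lemma 1 gives $\langle R_k,s_k-z\rangle\ge\lambda_k\langle As_k,s_k-z\rangle$. Therefore
$$2\langle R_k,h_k-z\rangle\ge\|R_k\|^2+(1-\mu^2)e_k^2+2\lambda_k\langle As_k,s_k-z\rangle.$$
This is (5). Inserting $e_k\ge\|R_k\|/(1+\mu)$ gives (6). ∎

**Lemma 5** Let $A$ be continuous, $\{h_k\}$ bounded and $e_k\to0$. Suppose that (B) holds or that $\{h_k\}$ converges in norm. Then $\limsup_k\langle As_k,s_k-z\rangle\le0$ for every $z\in C$.

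**Proof** In both cases $\{Ah_k\}$ is bounded, and $Ah_k-Au_k\to0$ whenever $h_k-u_k\to0$.

Let $\lambda_k'=\gamma$ if $\lambda_k=\gamma$, and $\lambda_k'=\lambda_k/l$ otherwise. Put $s_k'=P_C(h_k-\lambda_k'Ah_k)$. By Lemma 2, $\|h_k-s_k'\|\le e_k/l\to0$. If $\lambda_k\neq\gamma$, the step $\lambda_k'$ violates (3). Hence
$$\|h_k-s_k'\|/\lambda_k'\le\max\{e_k/\gamma,\ \|Ah_k-As_k'\|/\mu\}\to0.$$
Lemma 1 gives $\langle Ah_k,s_k'-z\rangle\le\langle h_k-s_k',s_k'-z\rangle/\lambda_k'\to0$. The claim follows because $Ah_k-As_k\to0$ and $s_k-s_k'\to0$. ∎

**Lemma 6** Assume (A), let $\{s_k\}$ be bounded, and let $\langle Az,y-z\rangle>0$. Then there are an open half-space $V\ni y$ and $r>0$ such that
$$\langle As_k,s_k-z\rangle\ge r\|As_k\|\quad\text{whenever }s_k\in V.\tag{7}$$
In particular, such $V$, $r$ and $z\in C$ exist for every $y\in C\setminus S_D$.

**Proof** Take $V=\{x:\langle Az,x-z\rangle>\frac12\langle Az,y-z\rangle\}$. Since $A$ is continuous at $z$ and $\{s_k\}$ is bounded, there is $r>0$ such that $\langle Az',s_k-z'\rangle>0$ whenever $s_k\in V$ and $\|z'-z\|\le r$. Quasimonotonicity gives $\langle As_k,s_k-z'\rangle\ge0$. Minimizing over $z'$ yields (7). ∎

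The next lemma is the main step. It provides a single piecewise linear function that serves all parameters in the box.

**Lemma 7** Assume (D). There are $b\in[a,1)$, $c>0$ and a continuous function $\Phi$ on $[1,T]$, where $T=1/(1-b)$, such that $\Phi(t)\ge t^2$ and the following holds. Let $(\sigma',\theta',\xi')\in\mathcal B$, $t\in[1,T]$ and $d,R\in H$. Put $a'=(1-\xi')\sigma'+\xi'\theta'$ and $d'=a'd-\xi'R$. Then $a'\le a$ and
$$W:=\frac{2t\xi'}{1+\mu}\|R\|^2-2t\xi'\theta'\langle R,d\rangle+\big[\Phi(1+a't)-1-2a't\big]\|d\|^2-\Phi(t)\|d'\|^2\ \ge\ c\|d'-d\|^2.\tag{8}$$

**Proof** The bound $a'\le a$ is immediate from (D).

*Step 1: construction of $\Phi$.* Put $\eta=(1+\mu)\xi/2<\xi$ and
$$\Delta(u)=(1-u)^2+2\eta\theta(1-u)-\eta(1+u).$$
Condition (2) says that $a<1$ and $\Delta(a)\ge0$. Since $\Delta(1)<0$, there is a zero $b\in[a,1)$ of $\Delta$. Set $\alpha=b-\eta\theta$ and $\nu=\eta T$.

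We have $\alpha\ge(1-\xi)\sigma+(\xi-\eta)\theta\ge0$. If $\alpha=0$, then $\theta=b=0$ and $\Delta(b)=1-\eta\neq0$. So $\alpha>0$.

Dividing $\Delta(b)=0$ by $1-b$ gives
$$1-\alpha+\eta\theta=\nu(1+b),\qquad\text{equivalently}\qquad\alpha=(1+\eta\theta)\frac{1-\nu}{1+\nu}.\tag{9}$$
Since $(1-\alpha)(1+b)-(1-\alpha+\eta\theta)=\alpha(1-b)>0$, we get $\eta\le\nu<1-\alpha$.

Put $\zeta=\max\{0,1-2\nu\}$ and $\kappa=\max\{0,2-1/\nu\}$. Then $\zeta-\kappa\nu=1-2\nu$ and $\kappa\nu<1$. On $[1,T]$ define
$$N(t)=\min\{\eta\theta t,\ 1-t/T\},\qquad\Phi(t)=\frac{(1-\alpha)t+\zeta N(t)}{\eta},\qquad Y(t)=t-\eta\Phi(t)=\alpha t-\zeta N(t).$$
The function $\Phi$ is concave, and $\Phi(t)\ge Tt\ge t^2$. Its slopes are at least
$$(1-\alpha-\zeta/T)/\eta=\theta+(1-\zeta)/\nu=\theta+2-\kappa.\tag{10}$$
By (9), $\alpha\ge(1+\eta\theta)\zeta$, so $Y(t)\ge\zeta t$. If $\zeta=0$, then $Y(t)=\alpha t$. In either case $Y$ is bounded away from zero.

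*Step 2: a quadratic form.* For $\alpha'\in[0,\alpha]$, $\theta'\in[0,\theta]$, $t\in[1,T]$ and arbitrary $d,d'\in H$, let
$$Q=\frac t\eta\|d'-\alpha'd\|^2-\Phi(t)\|d'\|^2+\big[\Phi(1+\alpha't+\eta\theta't)-1-2\alpha't-\eta\theta'(2+\theta')t\big]\|d\|^2.$$
The arguments of $\Phi$ are at most $1+bT=T$. We claim that $Q\ge c\|d'-d\|^2$ for a constant $c>0$.

Completing the square and using (10), we obtain
$$Q\ge\frac{Y(t)}\eta\Big\|d'-\frac{\alpha't}{Y(t)}d\Big\|^2+G(\alpha')\|d\|^2,\tag{11}$$
where
$$G(\alpha')=\Phi(1+\alpha't)-1-2\alpha't-\frac{\alpha'^2\,t\,\Phi(t)}{Y(t)}-\kappa\eta\theta t.$$
The function $G$ is concave, so it is enough to bound it at $0$ and at $\alpha$. Since $\Phi(1)\ge(1-\alpha)/\eta=\theta+1/\nu$,
$$G(0)\ge\theta+1/\nu-1-\kappa\nu\theta\ge1/\nu-1>0.$$
Substituting $\eta\Phi=t-Y$ and $\alpha t=Y+\zeta N$ gives
$$\eta G(\alpha)=1-\alpha-\eta-2\eta\alpha t-\kappa\eta^2\theta t+\zeta\big[N(1+\alpha t)-N(t)\big]-\frac{\zeta^2N(t)^2}{Y(t)}.$$

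Let $t_*=1/(1-\alpha)$. The function $N$ is nondecreasing on $[1,t_*]$ and equals $1-t/T$ on $[t_*,T]$. The point $1+\alpha t$ lies between $t$ and $t_*$. Hence
$$N(1+\alpha t)-N(t)\ge\big((1-\alpha)t-1\big)/T.$$
It follows that $\eta G(\alpha)\ge\Lambda(t)-\zeta^2N(t)^2/Y(t)$, where
$$\Lambda(t)=1-\alpha-\eta-2\eta\alpha t-\kappa\eta^2\theta t+\zeta\big((1-\alpha)t-1\big)/T.$$
By (9) and $\eta=\nu(1-b)$,
$$\Lambda(T)=1-\alpha-\eta-2\nu\alpha+(\zeta-\kappa\nu)\eta\theta=\nu(1+b)-\nu(1-b)-2\nu b=0.$$
Since $\Lambda$ is affine, $\Lambda(t)=\Lambda(0)(1-t/T)$. There are two cases.

* If $\zeta=0$, then $\Lambda(0)=1-\alpha-\eta>0$.
* If $\zeta>0$, then $\zeta/T=1-b-2\eta$, so $\Lambda(0)=\eta(1+\theta)$. Moreover $N^2\le\eta\theta t(1-t/T)$ and $Y\ge\zeta t$, so $\zeta^2N^2/Y\le\eta\theta(1-t/T)$.

Thus there is a constant $c_1>0$ with $G(0)\ge c_1$ and $G(\alpha)\ge c_1(1-t/T)$. By concavity,
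$$G(\alpha')\ge c_1\varrho,\qquad\text{where }\ \varrho=1-\frac{\alpha't}{\alpha T}\in[0,1].$$
Both $1-\alpha'/\alpha$ and $1-t/T$ are at most $\varrho$. Hence, for a constant $c_2$,
$$\Big|1-\frac{\alpha't}{Y(t)}\Big|=\frac{|(\alpha-\alpha')t-\zeta N(t)|}{Y(t)}\le c_2\varrho.$$
Consequently
$$\|d'-d\|^2\le2\Big\|d'-\frac{\alpha't}{Y(t)}d\Big\|^2+2c_2^2\varrho\|d\|^2,$$
and (11) proves the claim.

*Step 3: proof of (8).* Suppose first that $\xi'=\xi$. Put
$$\alpha'=a'-\eta\theta'=(1-\xi)\sigma'+(\xi-\eta)\theta'\in[0,\alpha].$$
Then $d'-\alpha'd=\eta\theta'd-\xi R$, and expanding this square shows that $W=Q$. This settles the case $\underline\xi=\xi$.

Now let $\sigma\le\theta$, and allow $\xi'$ to range over $[0,\xi]$. We still have $a'\le a\le b$. At $\xi'=0$ we have $d'=\sigma'd$, and we can write $\sigma'=\alpha''+\eta\theta''$ with $\alpha''\in[0,\alpha]$ and $\theta''\in[0,\theta]$. Then $W$ equals the form $Q$ with parameters $(\alpha'',\theta'')$, so (8) holds at $\xi'=0$.

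For fixed $\sigma',\theta',t,d,R$, both $a'$ and $d'$ are affine in $\xi'$. Since $\Phi$ is concave and positive, $W-c\|d'-d\|^2$ is concave in $\xi'$. It is nonnegative at $0$ and at $\xi$, hence on $[0,\xi]$. ∎

**Lemma 8** Assume (A) and (D). Then $\{v_k\}$ is bounded, $d_k\to0$, $e_k\to0$ and $v_k-s_k\to0$. For every $\varpi\in S_D$, the sequence $\|s_k-\varpi\|$ converges. Moreover, there are bounded weights $w_k>0$ such that, for $z\in C$ and $j\ge i$,
$$\sum_{k=i}^{j-1}w_k\langle As_k,s_k-z\rangle\le\|s_i-z\|^2-\|s_j-z\|^2+o(1).\tag{12}$$
The error tends to $0$ as $i\to\infty$, uniformly in $j$ and in $z$ from a bounded set.

**Proof** Fix the run and define
$$t_k=1+a_k+a_ka_{k+1}+\cdots\in[1,T],\qquad x_k=v_{k-1}+t_kd_k.$$
These quantities depend on later parameters. This is harmless, because they occur only in the proof.

We have $t_k=1+a_kt_{k+1}$. By (4),
$$x_{k+1}=x_k-t_{k+1}\xi_kR_k,\qquad x_k-h_k=(a_kt_{k+1}-\theta_k)d_k.$$
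Let $E_k(z)=\|x_k-z\|^2+(\Phi(t_k)-t_k^2)\|d_k\|^2$. With $t=t_{k+1}$, expansion gives
$$E_k(z)-E_{k+1}(z)=2t\xi_k\langle R_k,h_k-z\rangle-2t\xi_k\theta_k\langle R_k,d_k\rangle+\big[\Phi(1+a_kt)-1-2a_kt\big]\|d_k\|^2-\Phi(t)\|d_{k+1}\|^2.$$
Put $w_k=2t_{k+1}\xi_k\lambda_k\le2T\gamma$. By (6) and (8),
$$E_{k+1}(z)\le E_k(z)-w_k\langle As_k,s_k-z\rangle-c\|d_{k+1}-d_k\|^2.\tag{13}$$

Take $z=\varpi\in S_D$. Then the nonnegative sequence $E_k(\varpi)$ is nonincreasing, $\{x_k\}$ is bounded, and $d_{k+1}-d_k\to0$. The point $v_k=(1-1/t_k)v_{k-1}+x_k/t_k$ is a convex combination, so $\{v_k\}$ is bounded.

For each fixed $m$, we have $v_{k+m}-v_k-md_k\to0$. Hence $\limsup\|d_k\|\le2\sup_k\|v_k\|/m$ for all $m$, and so $d_k\to0$. By (4) and $\xi_k\ge\underline\xi$, we get $R_k\to0$, and then $e_k\to0$.

Thus the differences between $v_k$, $h_k$, $s_k$ and $x_k$ tend to zero. In particular $E_k(z)-\|s_k-z\|^2\to0$ uniformly on bounded sets. The remaining claims follow from (13). ∎

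**Lemma 9** Assume (A), (B) and (D), and let $y\notin S_D$ be a weak cluster point of $\{s_k\}$. Then either $s_k\to y$ in norm and $Ay=0$, or $Z$ contains a track starting at $y$.

**Proof** *Step 1: three observations.* Put $\ell_k=w_k\|As_k\|$ and $L(i,j)=\sum_{k=i}^{j-1}\ell_k$. Let $M=\max_{i\le k\le j}\|s_k-s_i\|$. Inequality (12) with $z=s_i$ gives $M^2\le L(i,j)M+o(1)$. Hence
$$\max_{i\le k\le j}\|s_k-s_i\|\le L(i,j)+o(1).\tag{14}$$
For $z\in C$ and $\varpi\in S_D$, (12) and the convergence of $\|s_k-\varpi\|$ give
$$\sum_{k=i}^{j-1}w_k\langle As_k,s_k-z\rangle\le2\langle s_j-s_i,z-\varpi\rangle+o(1).\tag{15}$$
Finally, suppose that $k_n\to\infty$ and that $s_{k_n}$ converges weakly, possibly along an ultrafilter, to a point outside $S_D$. By Lemmas 5 and 6, $\|As_{k_n}\|\to0$ in the same sense. In particular, every weak cluster point outside $S_D$ lies in $Z$.

If $\sum\ell_k<\infty$, then (14) shows that $\{s_k\}$ is a Cauchy sequence. So $s_k\to y$ and $Ay=0$. From now on assume $\sum\ell_k=\infty$.

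*Step 2: a limit curve.* Let $s_{i_n}\rightharpoonup y$, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For $u\ge0$ put
$$k_n(u)=\max\{j\ge i_n:L(i_n,j)\le u\},\qquad\chi(u)=\text{weak-}\lim_{\mathcal U}s_{k_n(u)}.$$
Each $\chi(u)$ is a sequential weak cluster point, because bounded subsets of the closed span of $\{s_k\}$ are weakly metrizable. By (14), $\chi(0)=y$.

If $\chi(u)\notin S_D$, then $\lim_{\mathcal U}\ell_{k_n(u)}=0$, and therefore $\lim_{\mathcal U}L(i_n,k_n(u))=u$. For such $u$ and every $u'\ge u$, (14) yields
$$\|\chi(u')-\chi(u)\|\le\lim_{\mathcal U}\ \max_{k_n(u)\le k\le k_n(u')}\|s_k-s_{k_n(u)}\|\le u'-u.\tag{16}$$
Let $u^*=\inf\{u:\chi(u)\in S_D\}$, with $\inf\varnothing=\infty$. Then $u^*\ge\operatorname{dist}(y,S_D)>0$, and $\chi$ is a 1-Lipschitz curve in $Z$ on $[0,u^*)$.

*Step 3: the direction of the curve.* Let $\chi$ be differentiable at $u\in(0,u^*)$, and let $\varpi\in S_D$. Suppose that (7) holds for some $z\in C$, some $r\ge0$ and some open half-space $V\ni\chi(u)$. We claim that
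$$2\langle\dot\chi(u),z-\varpi\rangle\ge r.\tag{17}$$
Take $u'>u$ close to $u$. By (16), for $\mathcal U$-almost all $n$, every $s_k$ with $k_n(u)\le k\le k_n(u')$ lies in $V$. Then (15) gives
$$r(u'-u)\le2\langle\chi(u')-\chi(u),z-\varpi\rangle,$$
and (17) follows. By Lemma 6 we obtain, for all $z\in C$,
$$\langle Az,\chi(u)-z\rangle>0\ \Longrightarrow\ \langle\dot\chi(u),z-\varpi\rangle>0.\tag{18}$$

Suppose now that $\langle\dot\chi(u),\chi(u)-\varpi\rangle<0$. The open half-space $V=\{x:\langle\dot\chi(u),x-\varpi\rangle<0\}$ then contains $\chi(u)$. For $s_k\in V$, (18) with $z=s_k$ gives $\langle As_k,s_k-\chi(u)\rangle\ge0$. So (7) holds with $z=\chi(u)$ and $r=0$, and (17) gives a contradiction.

Hence $\|\chi(\cdot)-\varpi\|$ is nondecreasing on $[0,u^*)$ for every $\varpi\in S_D$. In particular $\operatorname{dist}(\chi(u),S_D)\ge\operatorname{dist}(y,S_D)$ there, and (16) forces $u^*=\infty$.

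*Step 4: the curve is a track.* Let $y'\in C\setminus S_D$, and take $V\ni y'$, $z$ and $r>0$ from Lemma 6. By (17), $\langle\chi(u),z-\varpi\rangle$ increases at rate at least $r/2$ on every interval where $\chi$ stays in $V$.

Choosing $y'=\chi(u)$ shows that $\chi$ is locally injective. If $\chi$ had finite length, it would converge in norm to some $y'\in C\setminus S_D$ and would eventually stay in the corresponding $V$. This contradicts its boundedness. ∎

**Theorem 1** Under (A)–(D), the sequence $\{v_k\}$ of Algorithm 1 converges weakly to a point of $S$. If the limit is not in $S_D$, then it is a zero of $A$ and the convergence is strong.

**Proof** By Lemma 8, $v_k-s_k\to0$. If all weak cluster points of $\{s_k\}$ lie in $S_D$, then Lemmas 3 and 8 give weak convergence to a point of $S_D\subseteq S$. Otherwise Lemma 9 and (C) give strong convergence to a zero of $A$ in $C$. ∎

In the counterexamples below, $H=C=\mathbb R^2$ is identified with $\mathbb C$, and
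$$Ax=-\mathrm i\,\psi(|x|)\,x/\gamma,\tag{19}$$
where $\psi\ge0$ is continuous and constant for large arguments. Such an $A$ is uniformly continuous and quasimonotone, and $0\in S_D$. For the trial step $\gamma$,
$$s_k=\big(1+\mathrm i\psi(|h_k|)\big)h_k,\qquad\omega_k=h_k+\mathrm i\psi(|s_k|)s_k.\tag{20}$$
This step is accepted exactly when $|\omega_k-s_k|\le\mu|h_k-s_k|$.

**Theorem 2** Let $\sigma,\theta\ge0$, $\xi\in(0,1]$ and $\mu\in(0,1)$ violate (2), and let $\gamma$ and $l$ be given. There are a Lipschitz quasimonotone operator on $C=\mathbb R^2$ with $S=S_D=\{0\}$, constant parameters in $[0,\sigma]\times[0,\theta]\times\{\xi\}$, and starting points for which $\{v_k\}$ does not converge.

**Proof** For $a<1$ put
$$K=\frac{\xi\,[1+a-2\theta(1-a)]}{2(1-a)^2}.$$
Condition (2) means that $a<1$ and $K\le1/(1+\mu)$.

Multiply $(\sigma,\theta)$ by a factor in $[0,1]$. For the factor $0$ we have $K=\xi/2<1/(1+\mu)$, and $K\to\infty$ if $a\uparrow1$. By continuity we may therefore assume that $a<1$ and $1/(1+\mu)<K<1$.

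We look for a run $v_k=\exp(\mathrm ik\varphi)$ with small $\varphi>0$. For this sequence $|h_k|$ is a positive constant $\rho$, and (4) holds exactly when $R_k=gh_k$, where
$$\frac1g=\frac{\xi\big(\theta+\frac12-\frac{\mathrm i}2\cot\frac\varphi2\big)}{a-\exp(\mathrm i\varphi)}=\frac{\mathrm i\,\xi}{(1-a)\varphi}+K+O(\varphi).$$
Put $q'=-\operatorname{Im}g$ and $q=(\operatorname{Re}g)/q'$. As $\varphi\downarrow0$, we have $q'\sim|g|\to0$ and $\operatorname{Re}g\sim K|g|^2$. So $q$ and $q'$ are positive, and $q/q'\to K$.

In (19), choose a positive Lipschitz $\psi$ with $\psi(\rho)=q$ and $\psi(\rho\sqrt{1+q^2})=q'$. By (20),
$$R_k=-\mathrm iq'(1+\mathrm iq)h_k=gh_k.$$
Moreover, as $\varphi\downarrow0$,
$$\frac{|\omega_k-s_k|}{|h_k-s_k|}=\sqrt{q'^2+(q'/q-1)^2}\longrightarrow\frac1K-1<\mu.$$
For small $\varphi$ the step $\gamma$ is therefore always accepted, and the algorithm generates $v_k=\exp(\mathrm ik\varphi)$. Since $\psi>0$, the only solution is $0$. ∎

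We now leave the fixed box and let the residual set the parameters. Given $F:(0,\infty)\to(0,\frac12]$, use the rule
$$\sigma_k=0,\qquad\theta_1=0,\qquad\xi_k=F(e_k),\qquad\theta_{k+1}=\frac1{\xi_k}-2.\tag{21}$$
The algorithm stops if $e_k=0$, in which case $s_k\in S$.

**Theorem 3** Fix $\gamma$, $l$, $\mu$ and $F$. The following are equivalent.

(i) $0<\liminf_{e\downarrow0}F(e)/e\le\limsup_{e\downarrow0}F(e)/e<\infty$.

(ii) For every problem satisfying (A) and all starting points, Algorithm 1 with rule (21) either stops or produces a sequence $\{s_k\}$ that converges weakly to a point of $S$.

If (i) fails, then (ii) already fails for a uniformly continuous operator on $\mathbb R^2$.

**Proof** Rule (21) gives
$$v_{k+1}=(1-\xi_k)v_k+\xi_k\omega_k,\qquad h_{k+1}=\xi_kv_k+(1-\xi_k)\omega_k.\tag{22}$$
Write $y_k=h_k-v_k$.

**(i) implies (ii).** Suppose that the algorithm does not stop. Put $J_k(z)=\|v_k-z\|^2+\|h_k-z\|^2$. By (5), (22) and $2\xi_k(1-\xi_k)\ge\xi_k$, for $z\in C$,
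$$J_{k+1}(z)\le J_k(z)-(1-\mu^2)e_k^2-\xi_k\|\omega_k-v_k\|^2-2\lambda_k\langle As_k,s_k-z\rangle.\tag{23}$$
Taking $z\in S_D$ shows that the iterates are bounded and that $\sum e_k^2<\infty$. By (i), $\xi_k$ is comparable to $e_k$ for large $k$. Hence $\sum e_k\|y_k\|^2<\infty$, and the increments of $v_k$ and $h_k$ are $O(e_k)$.

*Case 1: $\sum e_k<\infty$.* Then $h_k$ and $s_k$ converge in norm to a point of $C$. This point lies in $S$ by Lemma 5 and continuity.

*Case 2: $\sum e_k=\infty$.* Then $\liminf\|y_k\|=0$. The increments of $\|y_k\|^3$ are $O(e_k\|y_k\|^2+e_k^3)$, hence summable. Thus $y_k\to0$, and consequently
$$\|v_{k+1}-v_k\|=\|h_{k+1}-\omega_k\|=o(e_k),\qquad s_k-v_k\to0,\qquad J_k(z)=2\|s_k-z\|^2+o(1).$$
By Lemma 3, it remains to show that all weak cluster points of $\{s_k\}$ lie in $S_D$.

Suppose that $s_{i_n}\rightharpoonup y\notin S_D$. Let $j_n$ be the least index with $\sum_{k=i_n}^{j_n-1}e_k\ge1$. Then $\max_{i_n\le k\le j_n}\|s_k-s_{i_n}\|\to0$. For large $n$, all these points lie in the half-space given by Lemma 6. With $m_k=\lambda_k\|As_k\|$, inequalities (7) and (23) give
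$$2r\sum_{k=i_n}^{j_n-1}m_k\le J_{i_n}(z)-J_{j_n}(z)\to0.\tag{24}$$

Let $D_k=\operatorname{dist}(h_k,C)$ and $D_k'=\operatorname{dist}(\omega_k,C)$. Each of $D_k$, $D_k'$ and $\|s_k-P_Ch_k\|$ is at most $e_k$. Inequality (5) with $z=P_Ch_k$ gives
$$D_k^2-D_k'^2\ge e_k\big[(1-\mu^2)e_k-2m_k\big].$$
If the bracket is nonnegative, then $D_k-D_k'\ge\frac12(1-\mu^2)e_k-m_k$. If it is negative, then $D_k'\le e_k<2m_k/(1-\mu^2)$. Since $D_{k+1}\le D_k'+o(e_k)$, in both cases
$$\tfrac12(1-\mu^2)e_k\le D_k-D_{k+1}+\frac{3m_k}{1-\mu^2}+o(e_k).$$
Sum this over $i_n\le k<j_n$. The left side is at least $\frac12(1-\mu^2)$, while (24) and $D_{i_n}\to0$ bound the right side by $o(1)$. This contradiction proves (ii).

**If (i) fails, then (ii) fails.** At least one of the following cases occurs.

(a) $\liminf_{e\downarrow0} F(e)/e=0$. Put $\delta(e)=e+F(e)/e$, $\ u_k=h_k$ and $\tau=1$.

(b) $\limsup_{e\downarrow0} F(e)/e=\infty$. Put $\delta(e)=e+e/F(e)$, $\ u_k=(h_k+v_k)/2$ and $\tau=\frac12$.

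In each case $\delta$ takes arbitrarily small values. We first construct a sequence in $\mathbb C$, and then an operator that generates it.

*The sequence.* Start with $v_1=h_1=1$. Stage $n$ consists of $\lceil1/\varepsilon_n\rceil$ steps with $e_k=\varepsilon_n$, where the numbers $\delta_n=\delta(\varepsilon_n)$ have a small sum. In each step put $q_k=e_k/|h_k|$, choose $q_k'\in[q_k,q_k+q_k^2]$, and set
$$s_k=(1+\mathrm iq_k)h_k,\qquad\omega_k=h_k+\mathrm iq_k's_k.$$
Then apply (22) with $\xi_k=F(e_k)$.

As long as $|h_k|\ge\frac12$ and the $\varepsilon_n$ are small, we have
$$|h_k-s_k|=e_k,\qquad|\omega_k-s_k|\le3q_ke_k\le\mu e_k,\qquad|\omega_k|\le|h_k|.$$
In particular $|v_k|,|h_k|\le1$.

Write $u_{k+1}=\exp(\mathrm i\tau q_k)u_k+r_k$. In case (a), $r_k=O(e_k^2+\xi_k)$. In case (b), $r_k=O(e_k^2+e_k|y_k|)$ and
$$|y_{k+1}|\le(1-2\xi_k)|y_k|+2e_k.$$
So in case (b), after $j$ steps of a stage $n$ that begins at index $k$,
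$$|y_{k+j}|\le(1-2F(\varepsilon_n))^j|y_k|+\varepsilon_n/F(\varepsilon_n),$$
and this is at most $2\delta_n$ at the end of the stage. In both cases there is therefore an absolute constant $M\ge1$ such that, with $\delta_0=0$,
$$\sum_{\text{stage }n}|r_k|\le M\delta_n,\qquad|h_k-u_k|\le\delta_{n-1}+\delta_n\quad\text{during stage }n.$$

If $\sum\delta_n$ is small enough, induction gives $|h_k|\ge\frac12$ for all $k$. Moreover $s_k-u_k\to0$, and $|u_k|$ converges to some $\rho\ge\frac12$. Over each stage, $u_k$ is rotated by an angle in $[\frac12,4]$, up to an error that tends to zero. Hence $\{s_k\}$ does not converge.

*The operator.* We make the choices so that the radii $|h_k|,|s_k|$ are pairwise distinct and different from $\rho$.

Both $h_{k+1}$ and $u_{k+1}$ are nonconstant affine functions of $q_k'$, and $|s_{k+1}|^2=|h_{k+1}|^2+e_{k+1}^2$. Excluding finitely many values of $q_k'$ therefore makes $|h_{k+1}|$ and $|u_{k+1}|$ differ from all radii of index at most $k$. Within a stage the same can be arranged for $|s_{k+1}|$.

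When stage $n\ge2$ begins at index $k+1$, let $g_n>0$ be the distance from $\{|h_{k+1}|,|u_{k+1}|\}$ to the radii of index at most $k$. Require $M\delta_m<2^{n-m-1}g_n$ for all $m\ge n$. Each $\delta_m$ is subject to only finitely many such bounds, so they can all be met. They ensure that $|s_{k+1}|$ and $\rho$ also differ from those radii.

Now set $\psi(|h_k|)=q_k$, $\psi(|s_k|)=q_k'$ and $\psi(\rho)=0$. This is a continuous function on a compact set whose only accumulation point is $\rho$. Extend it linearly across the gaps and by constants outside. By (20), the operator (19) generates the constructed sequence with $\lambda_k=\gamma$. ∎

**Remark 2** An admissible choice in Theorem 3 is $F(e)=\min\{e,\frac12\}$. The conclusion concerns the feasible points $s_k$. In Case 1 we do not claim that $v_k$ has the same limit.

The constant choice $F=\frac13$ violates (i), while its parameters satisfy (D) with $(\sigma,\theta,\xi)=(0,1,\frac13)$. Hence Assumption (C) cannot simply be deleted from Theorem 1.

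## 3 Examples

The following examples are analytic. No numerical experiments are reported.

**Example 1** Let $C=H=\ell^2$, let $\Gamma$ be a nondegenerate closed segment not containing $0$, and let $Ax=\operatorname{dist}(x,\Gamma)\,x$. This operator is quasimonotone and Lipschitz on bounded sets, with $S_D=\{0\}$ and $Z=Z_0=\Gamma$.

It is not sequentially weakly continuous: for $u\in\Gamma$ and an orthonormal sequence $\{f_n\}$, we have $A(u+f_n)\rightharpoonup u\ne Au$. Its zeros are neither finite in number nor separated. Theorem 1 applies, whereas the theorems of [1, 4, 5] do not.

**Example 2** Take $\theta=1$, $\xi=0.225$ and $\mu=0.99$, as in the first experiment of [1]. Condition (1) requires a constant $\sigma$ below approximately $0.238$, together with monotone sequences $\theta_k$ and $\xi_k$. Theorem 1 allows arbitrary sequences
$$\sigma_k\in[0,0.467],\qquad\theta_k\in[0,1],\qquad\xi_k\in[\underline\xi,0.225].$$
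The value $\sigma=0.495$ used in that experiment gives $K\approx0.607\in(1/1.99,1)$. By the proof of Theorem 2, it carries no convergence guarantee on this class of problems.

**Example 3** Let $C=H=\mathbb C$, $Ax=-\mathrm ix$, $\gamma=\mu=\frac12$, $\sigma_k=\frac34$ and $\theta_k=0$. Let $\xi_k$ alternate between $1$ and a small $\varepsilon>0$. Each of the two parameter triples satisfies (2).

Here $\omega_k=(\frac34+\frac{\mathrm i}2)v_k$. A step with $\xi_k=1$ followed by a step with $\xi_{k+1}=\varepsilon$ multiplies $v_k$ by $(9+14\mathrm i)/16+O(\varepsilon)$. Since $9^2+14^2>16^2$, the run is unbounded from any nonzero start.

So it is not enough to check (2) at each iteration. The example also shows that the restriction $\sigma\le\theta$ in (D) cannot be deleted when the relaxation varies.

## 4 Conclusions

For problems satisfying (A)–(C), and for parameter boxes with $\sigma\le\theta$ or with fixed relaxation, inequality (2) is the exact condition under which Algorithm 1 converges weakly for every choice of parameter sequences. Within the feedback family (21), the projected points converge under (A) alone exactly when the relaxation is comparable to the residual near zero.

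Two questions remain open here. We have not determined the exact range when $\sigma>\theta$ and the relaxation varies. Assumption (C) is sufficient and cannot be omitted, but we do not claim that it is necessary for a given operator.
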